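\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\bX}{\mathbf X}
\newcommand{\e}{\varepsilon}
\newcommand{\md}{\mathrm d}
\newcommand{\BUC}{\mathrm{BUC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Uniform Values of Mixed Control--Stopping Games and\\ Undiscounted HJBI Variational Inequalities on the Torus}
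\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study periodic HJBI variational inequalities with two obstacles, and the associated mixed control--stopping games, as the discount rate tends to zero. Payoffs are unnormalized total rewards, generated by BSDEs in which the backward state enters only through the discount.
Suppose first that the maximizer alone controls the diffusion, that both players may stop, and that the driver is convex. Although the opponent's obstacle makes the equation nonconvex, the discounted solutions converge whenever they are equicontinuous. The limit is selected by Mather-type measures supported away from the opponent's contact set. Our main result is that, under a compactness condition on the Hamiltonian, this limit is a \emph{uniform value}: each player has a single feedback policy that is $\e$-optimal for all small discount rates. The condition covers uniformly elliptic systems, systems that can be steered without noise, and a class of hypoelliptic systems.
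When both players control the state and the Isaacs condition holds, the method gives two further results. For positively homogeneous drivers, the uniform value exists as soon as one vanishing discount sequence converges uniformly. For uniformly elliptic games with any Lipschitz driver, the players can guarantee exactly the lower and the upper limit of the discounted values, and these may differ.
\end{abstract}

\section{Introduction}

Zero-sum games in which the players can stop a diffusion lead to variational inequalities with two obstacles, a connection that goes back to Bensoussan and Friedman \cite{BF}. For controlled and possibly degenerate diffusions, the equations are understood in the viscosity sense \cite{CIL}. Value functions were characterized in this way by Fleming and Souganidis \cite{FS} for games with two controllers, by Buckdahn and Li \cite{BL} for payoffs generated by backward stochastic differential equations (BSDEs), and by Bayraktar and Huang \cite{BH} for games between a controller and a stopper.

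Huang and Wei \cite{HW} recently treated the stationary problem. Their equations include
\begin{equation}\label{VI}
\min\Big\{\max\big\{\lambda W-H(x,DW,D^2W),\,W-\psi_1\big\},\,W-\psi_2\Big\}=0,
\tag{VI$_\lambda$}
\end{equation}
where $\lambda>0$, $\psi_2\le\psi_1$, and
\begin{equation}\label{Ham}
H(x,p,X)=\max_{u\in U}\min_{v\in V}\Big[\tfrac12\tr\big(\sigma\sigma^\top(x,u,v)X\big)+b(x,u,v)\cdot p+f\big(x,p\sigma(x,u,v),u,v\big)\Big].
\end{equation}
Under a dissipativity condition tied to $\lambda$, they represent the unique bounded solution $W_\lambda$ as the value function of a game in which each player both controls and stops.

At $\lambda=0$ the inequality may have a continuum of solutions, and the total reward of a play that never stops need not be defined. Two questions arise. Does $W_\lambda$ converge as $\lambda\to0$, and to which solution of (VI$_0$)? Can the players secure the limit without knowing $\lambda$?

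For convex equations without obstacles, the first question is the vanishing discount problem. It was solved by Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ} in the first order case, and by Mitake and Tran \cite{MT} and Ishii, Mitake and Tran \cite{IMT} in the second order case; see \cite{NYZ} for later developments. Some nonconvex Hamiltonians are treated in \cite{GMT}, but convergence fails in general without convexity \cite{Z}. These results do not cover \eqref{VI}, because the upper obstacle destroys convexity even when $H$ is convex.

The second question asks for a \emph{uniform value}. For normalized payoffs in discrete time, the basic results are those of Blackwell \cite{Bl}, Everett \cite{Ev} and Mertens and Neyman \cite{MN} on finite models. On infinite state spaces, uniform convergence of the discounted values does not imply that a uniform value exists, even with one player \cite{LM}. Positive results under compactness assumptions are due to Renault \cite{Re}, Venel and Ziliotto \cite{VZ}, and Li and Venel \cite{LV}. Normalized limit values of nonexpansive diffusions are studied in \cite{BGQ,BLZ}. In our problem the normalized value $\lambda W_\lambda$ tends to zero, and $W_\lambda$ is the term of next order. An $\e$-optimal policy may therefore lose only $\e$ in total, rather than $\e$ per unit of time. Criteria of this order have been studied for finite games \cite{TV} and for one-player diffusions under ellipticity and ergodicity assumptions \cite{JH}.

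We answer both questions for periodic data in three classes of games. In the main class, Player 1 (the maximizer) controls the drift and the volatility, both players may stop, and $f$ is convex in $z$. The running reward has arbitrary sign. We first prove that $W_\lambda$ converges whenever the family is equicontinuous. The limit $W_0$ is the least supersolution $w$ of (VI$_0$) that has nonnegative mean under every stationary measure of zero mean reward supported in $\{w<\psi_1\}$ (Theorem \ref{T1}).

We then prove that $W_0$ is the uniform value, provided that bounds on $w$ and on $H(x,Dw,D^2w)$ control the modulus of continuity of $w$ (Theorem \ref{T2}). This is a stochastic representation of the selected solution of the undiscounted inequality. The diffusion may degenerate and may have many ergodic classes. To our knowledge, neither theorem was previously known.

The other two classes have two controllers and satisfy the Isaacs condition. If $f$ is positively homogeneous in $z$, uniform convergence along one sequence $\lambda_j\to0$ implies that the uniform value exists (Theorem \ref{T3}). If the diffusion is uniformly elliptic, then for every Lipschitz driver the best uniform guarantees of the two players are $\liminf W_\lambda$ and $\limsup W_\lambda$ (Theorem \ref{T4}). Example \ref{Ex} shows that they can differ.

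Our main tool is an undiscounted bilateral inequality in one more variable, a \emph{reserve} that measures the accumulated exposure to discounting. A suitable subsolution of it yields one policy for all small $\lambda$. Keeping such a counter is the idea of Mertens and Neyman \cite{MN}, whose argument uses bounded variation of the values in $\lambda$. No such bound is available to us in the main class. We solve the enlarged inequality directly, and use the ergodic theorem to determine its behavior for large reserves. The use of an invariant measure and the ergodic theorem to obtain a uniform value is inspired by \cite{VZ}. The selection argument localizes that of \cite{DFIZ,IMT}. The proof of Theorem \ref{T3} adapts constructions from \cite{Ev,LV}, and the gluing step in Theorem \ref{T4} adapts \cite{MN}.

Section 2 contains the assumptions and the viscosity tools. Section 3 treats the vanishing discount limit, and Section 4 the uniform value. Section 5 concludes.

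\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion with its augmented filtration. Controls are progressively measurable processes with values in compact subsets $U$ and $V$ of Euclidean spaces. Stopping times may be infinite. Functions on $\T^n=\R^n/\mathbb Z^n$ are identified with periodic functions. We write $\|\cdot\|$ for the supremum norm and $\BUC$ for the bounded uniformly continuous functions.

\subsection{Assumptions and formulation of the game}

The following conditions are in force throughout.

\begin{itemize}
\item[\bf(H1)] $b:\T^n\times U\times V\to\R^n$, $\sigma:\T^n\times U\times V\to\R^{n\times d}$ and $f:\T^n\times\R^d\times U\times V\to\R$ are continuous. They are Lipschitz in $(x,z)$, with a constant $L$ independent of $(u,v)$.
\item[\bf(H2)] $\psi_1,\psi_2\in C(\T^n)$ and $\psi_2\le\psi_1$. We put $M:=1+\|\psi_1\|\vee\|\psi_2\|$.
\item[\bf(H3)] The maximum and the minimum in \eqref{Ham} can be interchanged.
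\end{itemize}
The next two conditions are used only where stated. The first one implies (H3).
\begin{itemize}
\item[\bf(H4)] $V$ is a singleton and $f$ is convex in $z$.
\item[\bf(H5)] For every $C>0$, the set of all $w\in C(\T^n)$ with $\|w\|\le C$ and $-C\le H[w]\le C$ is equicontinuous.
\end{itemize}
Here $H[w]=H(x,Dw,D^2w)$, and all differential inequalities are meant in the viscosity sense. Thus $H[w]\ge h$ is tested with smooth functions touching $w$ from above, and $H[w]\le h$ with smooth functions touching it from below. For $\lambda\ge0$, a subsolution of \eqref{VI} is a function $w\le\psi_1$ with $H[w]\ge\lambda w$ on $\{w>\psi_2\}$. A supersolution is a function $w\ge\psi_2$ with $H[w]\le\lambda w$ on $\{w<\psi_1\}$.

Player 1 chooses a control $u$ and a stopping time $\theta$, and Player 2 chooses $v$ and $\tau$. The state solves
\[
\md X_t=b(X_t,u_t,v_t)\,\md t+\sigma(X_t,u_t,v_t)\,\md B_t,\qquad X_0=x .
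\]
As in \cite{HW}, Player 1 receives $J_\lambda(x;u,\theta;v,\tau):=Y_0$. Here, with $\rho=\theta\wedge\tau$,
\begin{equation}\label{BSDE}
\begin{aligned}
&\md Y_t=-\big(f(X_t,Z_t,u_t,v_t)-\lambda Y_t\big)\md t+Z_t\,\md B_t\quad\text{on }[0,\rho],\\
&Y_\rho=\psi_1(X_\tau)\mathbf 1_{\{\tau\le\theta\}}+\psi_2(X_\theta)\mathbf 1_{\{\theta<\tau\}}\quad\text{on }\{\rho<\infty\}.
\end{aligned}
\end{equation}
For $\lambda>0$ this BSDE has a unique solution with $Y$ bounded and $Z$ locally square integrable \cite{Ro}. If $f$ does not depend on $z$, then $J_\lambda$ is the expected discounted total reward.

\begin{definition}\label{Duv}
A \emph{feedback control} consists of deterministic times $0=t_0<t_1<\cdots$ tending to infinity and, for each $i$, a Borel function of $X|_{[0,t_i]}$ giving the action used on $(t_i,t_{i+1}]$. A \emph{policy} is a feedback control together with a stopping time of the path of $X$.

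Player 1 \emph{guarantees} $g:\T^n\to\R$ if, for every $\e>0$, there are a policy and $\lambda_0>0$ such that
\[
J_\lambda(x;u,\theta;v,\tau)\ge g(x)-\e\qquad\text{for all }\lambda\in(0,\lambda_0]\text{ and all }x,v,\tau,
\]
where $(u,\theta)$ is generated by the policy against $v$. Guarantees for Player 2 are defined symmetrically, with $J_\lambda\le g+\e$. A function guaranteed by both players is the \emph{uniform value}.
\end{definition}

Against any control, a policy determines the state by successive solution on the intervals $[t_i,t_{i+1}]$. It therefore defines nonanticipative control and stopping strategies in the sense of \cite{HW}. Two policies can be played against each other by merging their grids.

\begin{lemma}\label{Lcomp}
Let $\widehat Y$ be adapted, c\`adl\`ag and bounded above on $[0,\rho]$. Suppose that, on $[0,\rho]$,
\[
\md\widehat Y_t=-\big(f(X_t,\widehat Z_t,u_t,v_t)-\lambda\widehat Y_t\big)\md t+\widehat Z_t\,\md B_t+\md A_t
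\]
with $A$ nondecreasing, and that $\widehat Y_\rho\le Y_\rho$ on $\{\rho<\infty\}$. Then $\widehat Y_0\le Y_0$. The statement with all inequalities and monotonicities reversed also holds.
\end{lemma}

\begin{proof}
Write the difference of the two values of $f$ as $\zeta_t\cdot(\widehat Z_t-Z_t)$, with $|\zeta|\le L$. Under the Girsanov measure with kernel $\zeta$ on $[0,T]$, the process $e^{-\lambda t}(\widehat Y_t-Y_t)$ stopped at $\rho$ is a local submartingale. It is bounded above, so Fatou's lemma gives $\widehat Y_0-Y_0\le Ce^{-\lambda T}$. Let $T\to\infty$.
\end{proof}

\subsection{Viscosity inequalities}

A Hamiltonian $G$ on $\R^N$ is \emph{of game type} if it has the form \eqref{Ham} with coefficients as in (H1), where periodicity is replaced by boundedness of $b$, $\sigma$ and $f(\cdot,0,\cdot,\cdot)$. Such a $G$ is nondecreasing in $X$, and it is Lipschitz in $(p,X)$ uniformly in $x$. Moreover,
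\begin{equation}\label{struct}
G(x,p,X)-G(x',p,X')\le C\Big(\frac{|x-x'|^2}{\e}+|x-x'|(1+|p|)\Big)
\end{equation}
whenever $X\xi\cdot\xi-X'\xi'\cdot\xi'\le\frac3\e|\xi-\xi'|^2$ for all $\xi,\xi'$. These properties give the following standard facts; see \cite[Sections 3, 4, 5.D and 8]{CIL}.

\begin{lemma}\label{Lstd}
Let $G$ be of game type, $h\in\BUC(\R^N)$ and $\lambda>0$.
\begin{itemize}
\item[(i)] For ordered obstacles in $\BUC(\R^N)$, the inequality \eqref{VI} with Hamiltonian $G+h$ has a unique bounded continuous solution. Bounded subsolutions lie below bounded supersolutions. The same holds without obstacles.
\item[(ii)] The comparison principle holds for bounded semicontinuous sub- and supersolutions of $\partial_tw=G[w]+h$ with initial data in $\BUC(\R^N)$.
\item[(iii)] Let $w,w',k,k'$ be continuous. If $G[w]\ge k$ and $G[w']\le k'$ near a local maximum point $x$ of $w-w'$, then $k(x)\le k'(x)$.
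\end{itemize}
\end{lemma}

From now on $W_\lambda\in C(\T^n)$ is the solution of \eqref{VI}. A \emph{limit point} is a uniform limit of $W_{\lambda_j}$ along a sequence $\lambda_j\to0$. By stability, every limit point solves (VI$_0$).

The next lemma combines inf-convolution with Krylov's method of shaking the coefficients \cite{Kr}.

\begin{lemma}\label{Lsmooth}
Let $G$ be of game type and convex in $(p,X)$. Let $w,h\in\BUC(\R^N)$ satisfy $G[w]\le h$ in an open set $O$. For every $\eta>0$ there is a smooth $\varphi$, with bounded derivatives and with the same periods as $w$, such that
\[
\|\varphi-w\|\le\eta,\qquad G[\varphi]\le h+\eta\quad\text{on }O_\eta:=\{x:\dist(x,O^c)\ge\eta\}.
\]
\end{lemma}

\begin{proof}
The function $w^\e(x)=\min_{x'}\{w(x')+|x-x'|^2/2\e\}$ is bounded, Lipschitz and semiconcave, and it tends uniformly to $w$. Since $w\in\BUC$, all minimizers satisfy $|x-x'|^2\le\e m_\e$, where $m_\e\to0$.

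Fix $x\in O_\eta$ and $|e|\le\e$ such that $w^\e$ has a second order expansion at $x-e$, with gradient $p$ and Hessian $X_0$. Let $x'$ be a minimizer for $w^\e(x-e)$. For $\gamma>0$, the function
\[
(\xi,\xi')\mapsto p\cdot(\xi-x)+\tfrac12(X_0-\gamma I)(\xi-x)\cdot(\xi-x)-w(\xi')-\frac{|\xi-e-\xi'|^2}{2\e}
\]
has a local maximum at $(x,x')$. Hence $p=(x-e-x')/\e$. By \cite[Theorem 3.2]{CIL}, there are matrices $X\ge X_0-\gamma I$ and $X'$ to which \eqref{struct} applies, with $(p,X')\in\overline J^{2,-}w(x')$. We have $|x-x'|\le\e+\sqrt{\e m_\e}$ and $|p|\le\sqrt{m_\e/\e}$. So $x'\in O$ for small $\e$, and the right side of \eqref{struct} tends to zero. Letting $\gamma\to0$, we obtain
\[
G\big(x,Dw^\e(x-e),D^2w^\e(x-e)\big)\le h(x)+o(1)\qquad(\e\to0),
\]
uniformly for $x\in O_\eta$ and almost every $|e|\le\e$.

Let $\varphi$ be the convolution of $w^\e$ with a mollifier supported in $\{|e|\le\e\}$. The singular part of the distributional Hessian of $w^\e$ is nonpositive. Monotonicity in $X$ and Jensen's inequality therefore give $G[\varphi]\le h+o(1)$ on $O_\eta$.
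\end{proof}

We next give examples of (H5) and show that it persists in the presence of obstacles.

\begin{proposition}\label{PH5}
Condition {\rm(H5)} holds in each of the following cases.
\begin{itemize}
\item[(a)] $\sigma\sigma^\top\ge cI$ for some $c>0$.
\item[(b)] $V$ is a singleton, and there is $c>0$ such that for every $x$ and every unit vector $e$, some $u\in U$ satisfies $\sigma(x,u)=0$ and $b(x,u)\cdot e\ge c$.
\item[(c)] $\sigma=\sigma(x)$ and $b=b_0(x)+\sigma(x)\gamma(x,u,v)$, with $b_0$ Lipschitz and $\gamma$ bounded. For each $t>0$, the transition kernel $P_t(x,\cdot)$ of the diffusion on $\T^n$ with coefficients $(b_0,\sigma)$ is continuous in $x$ in total variation.
\end{itemize}
\end{proposition}

Case (c) includes smooth $(b_0,\sigma)$ satisfying the parabolic H\"ormander condition.

\begin{proof}
Let $w$ be as in (H5). In case (a), the Krylov--Safonov estimate for viscosity solutions \cite{Tr} gives a H\"older bound. In case (b), $H(x,p,X)\ge c|p|-C$. Hence the subgradients of $w$ are uniformly bounded, which gives a Lipschitz bound.

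In case (c), let $\cL_0$ be the generator of $P_t$. Then $\cL_0w+C(1+|Dw\,\sigma|)\ge0$. By Lemma \ref{Lstd}(ii), $w$ lies below the solution of the corresponding parabolic equation with initial datum $w$. That solution is given by a BSDE with driver $C(1+|z|)$; see \cite{BL}. Linearizing it gives $w(x)\le\E^{\mathbb Q}w(X_t)+Ct$, where $X$ has generator $\cL_0$ under $\PP$ and $\mathbb Q$ has a bounded Girsanov kernel. Thus $w\le P_tw+C\sqrt t$ for $t\le1$. In the same way $w\ge P_tw-C\sqrt t$. For fixed $t$ the functions $P_tw$ are equicontinuous, and the claim follows.
\end{proof}

\begin{lemma}\label{Lequi}
Assume {\rm(H5)}. Let $\mathcal O\subset C(\T^n)$ be relatively compact and let $C>0$. Consider all $w\in C(\T^n)$ for which there are $\psi,\psi'\in\mathcal O$ with
\[
\psi\le w\le\psi',\qquad H[w]\ge-C\ \text{ on }\{w>\psi\},\qquad H[w]\le C\ \text{ on }\{w<\psi'\}.
\]
These functions are equicontinuous. In particular, $\{W_\lambda\}_{0<\lambda\le1}$ is equicontinuous.
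\end{lemma}

\begin{proof}
Fix $\eta>0$. Choose smooth $\chi,\chi'$ with $\psi<\chi\le\psi+\eta$ and $\psi'-\eta\le\chi'<\psi'$, whose $C^2$ norms are bounded in terms of $\eta$ and $\mathcal O$. The functions $w\vee\chi$ and $w\wedge\chi'$ are within $\eta$ of $w$. For some $C_\eta>0$ independent of $w$, they satisfy $H[w\vee\chi]\ge-C_\eta$ and $H[w\wedge\chi']\le C_\eta$ on all of $\T^n$.

Let $\widetilde w$ solve $\frac{C_\eta}{\eta}(\widetilde w-w)=H[\widetilde w]$. Then $(w\vee\chi)-2\eta$ is a subsolution and $(w\wedge\chi')+2\eta$ is a supersolution. Hence $\|\widetilde w-w\|\le2\eta$ and $|H[\widetilde w]|\le2C_\eta$. By (H5), our family is within $2\eta$ of an equicontinuous family. Since $\eta$ is arbitrary, it is equicontinuous.
\end{proof}

\section{A Characterization of the Vanishing Discount Limit via Neutral Measures}

In this section we assume (H4) and omit $v$. Let $\Gamma=U\times\{\gamma\in\R^d:|\gamma|\le L\}$. For $a=(u,\gamma)\in\Gamma$, put
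\[
\begin{aligned}
\cL^a\varphi(x)&=\tfrac12\tr\big(\sigma\sigma^\top(x,u)D^2\varphi(x)\big)+\big(b(x,u)+\sigma(x,u)\gamma\big)\cdot D\varphi(x),\\
\ell(x,a)&=\inf_{z\in\R^d}\{f(x,z,u)-\gamma\cdot z\}.
\end{aligned}
\]
The function $\ell$ is upper semicontinuous and bounded above, and it may equal $-\infty$. Convexity of $f$ gives
\begin{equation}\label{dual}
H[\varphi](x)=\max_{a\in\Gamma}\{\cL^a\varphi(x)+\ell(x,a)\}.
\end{equation}

A probability measure $\mu$ on $\T^n\times\Gamma$ is \emph{closed} if $\int\cL^a\varphi(x)\,\md\mu=0$ for all $\varphi\in C^\infty(\T^n)$. We call it \emph{neutral} if in addition $\int\ell\,\md\mu=0$. Let $S(\mu)$ be the support of its first marginal. Define $\mathcal W$ to be the set of supersolutions $w\in C(\T^n)$ of (VI$_0$) such that
\begin{equation}\label{sel}
\int w\,\md\mu\ge0\qquad\text{for every neutral }\mu\text{ with }S(\mu)\subset\{w<\psi_1\}.
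\end{equation}

\begin{theorem}\label{T1}
Assume {\rm(H1)--(H4)}, and suppose that $\{W_\lambda\}_{0<\lambda\le1}$ is equicontinuous, as it is under {\rm(H5)}. Then $W_\lambda$ converges uniformly as $\lambda\to0$. The limit $W_0$ solves {\rm(VI$_0$)} and is the least element of $\mathcal W$.
\end{theorem}

Let $\mu$ be closed and let $w,h\in C(\T^n)$. Integrating \eqref{dual} for the approximations of Lemma \ref{Lsmooth}, we see that
\begin{equation}\label{int}
H[w]\le h\ \text{ near }S(\mu)\qquad\Longrightarrow\qquad\int\ell\,\md\mu\le\int h\,\md\mu .
\end{equation}
The next lemma produces a neutral measure on the set where a supersolution falls furthest below a limit point. It will be used again in Section 4.

\begin{lemma}\label{Lkey}
Let $W$ be a limit point. Let $w\in C(\T^n)$ satisfy $w\ge\psi_2$, and $H[w]\le0$ on $\{w<W\}$. Suppose that $m:=\max(W-w)>0$. Then there is a neutral measure $\mu$ with
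\[
S(\mu)\subset K:=\{W-w=m\},\qquad\int W\,\md\mu\le0 .
\]
\end{lemma}

\begin{proof}
Let $\lambda\to0$ along the sequence defining $W$. Put
\[
\delta_\lambda=\|W_\lambda-W\|+\lambda^2+\sqrt\lambda,\qquad K_\lambda=\{W-w\ge m-2\delta_\lambda\}.
\]
We may assume that $\lambda\le1$ and $3\delta_\lambda<m$. Then $w<W$ and $W_\lambda>\psi_2$ on $K_\lambda$. Lemma \ref{Lsmooth} gives a smooth $\varphi_\lambda$ with $\|\varphi_\lambda-w\|\le\lambda^2$ and
\[
d_\lambda(x,a):=\lambda^2-\cL^a\varphi_\lambda(x)-\ell(x,a)\ge0\qquad\text{on }K_\lambda\times\Gamma .
\]

Take $\varphi\in C^\infty(\T^n)$ with $\|\varphi\|\le\lambda^{-1/2}$. The function $W_\lambda-\varphi_\lambda-\lambda\varphi$ is within $\delta_\lambda$ of $W-w$, so it attains its maximum in $K_\lambda$. The subsolution inequality at that point and \eqref{dual} give
\[
\min_{K_\lambda\times\Gamma}\big(W_\lambda+\lambda^{-1}d_\lambda-\cL^a\varphi\big)\le\lambda .
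\]
By the minimax theorem \cite{Fan}, there is a probability measure $\mu_\lambda$ on $K_\lambda\times\Gamma$ such that
\begin{equation}\label{mm}
\int\big(W_\lambda+\lambda^{-1}d_\lambda-\cL^a\varphi\big)\,\md\mu_\lambda\le\lambda\qquad\text{for all such }\varphi .
\end{equation}
More precisely, we apply the theorem with the bounded lower semicontinuous function $d_\lambda\wedge k$ in place of $d_\lambda$. The integral is then affine in each of $\mu$ and $\varphi$, and lower semicontinuous on the compact set of measures. A cluster point as $k\to\infty$ satisfies \eqref{mm} by monotone convergence.

Taking $\varphi=0$ in \eqref{mm}, and then rescaling $\pm\varphi$, we obtain
\[
\int W_\lambda\,\md\mu_\lambda\le\lambda,\qquad 0\le\int d_\lambda\,\md\mu_\lambda\le M\lambda,\qquad
\Big|\int\cL^a\varphi\,\md\mu_\lambda\Big|\le M\sqrt\lambda\,\|\varphi\|
\]
for every smooth $\varphi$. The last bound applies to $\varphi_\lambda$, so $\int\ell\,\md\mu_\lambda\to0$. Let $\mu$ be a weak cluster point of $\mu_\lambda$. It is closed, $S(\mu)\subset K$, and $\int W\,\md\mu\le0$. Upper semicontinuity gives $\int\ell\,\md\mu\ge0$, and \eqref{int} gives the opposite inequality.
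\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $W=\lim W_{\lambda_j}$ be a limit point, and let $\mu$ be neutral with $S(\mu)\subset\{W<\psi_1\}$. For large $j$ we have $S(\mu)\subset\{W_{\lambda_j}<\psi_1\}$, so \eqref{int} gives $\int W_{\lambda_j}\md\mu\ge0$. Hence $W\in\mathcal W$.

Let $w\in\mathcal W$ and suppose that $m=\max(W-w)>0$. Since $\{w<W\}\subset\{w<\psi_1\}$, Lemma \ref{Lkey} applies. It gives a neutral $\mu$ with $S(\mu)\subset\{w<\psi_1\}$ and $\int w\,\md\mu\le-m$, contrary to \eqref{sel}. Thus every limit point is the least element of $\mathcal W$. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\begin{remark}
The condition on the support in \eqref{sel} cannot be replaced by $\mu(w<\psi_1)=1$. Take Brownian motion on $\T$ with $f=0$, $\psi_2=-2$ and $\psi_1(x)=\cos2\pi x$. Every constant in $[-2,-1]$ solves (VI$_0$), and the neutral measure has Lebesgue measure as its marginal. A supersolution with minimum below $-1$ is constant and violates \eqref{sel}. Hence $W_0\equiv-1$. Its mean is negative, although it meets $\psi_1$ at a single point.
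\end{remark}

\section{A Representation via the Uniform Value of the Mixed Control--Stopping Game}

The main result of the paper is the following.

\begin{theorem}\label{T2}
Assume {\rm(H1)--(H5)}. Then the game has a uniform value, equal to the function $W_0$ of Theorem \ref{T1}. Player 2 can guarantee it by first entrance times of the sets $\{W_0\ge\psi_1-\e\}$. Player 1 can guarantee it by policies whose decisions depend only on time, on the current state, and on one functional of the form $\int_0^tq(X_s)\,\md s$.
\end{theorem}

With two controllers we obtain the next two results.

\begin{theorem}\label{T3}
Assume {\rm(H1)--(H3)}, and let $f(x,cz,u,v)=cf(x,z,u,v)$ for all $c\ge0$. Suppose that $W_{\lambda_j}\to W$ uniformly for some sequence $\lambda_j\to0$. Then $W$ is the uniform value, and $W_\lambda\to W$ uniformly as $\lambda\to0$.
\end{theorem}

Such a sequence exists under (H5). It also exists if $b,\sigma,f$ do not depend on $x$, since comparison with translates then gives $W_\lambda$ the modulus of continuity of the obstacles.

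\begin{theorem}\label{T4}
Assume {\rm(H1)--(H3)} and $\sigma\sigma^\top\ge cI$ for some $c>0$. Then $W_*:=\liminf_{\lambda\to0}W_\lambda$ is the largest function that Player 1 guarantees, and $W^*:=\limsup_{\lambda\to0}W_\lambda$ is the smallest function that Player 2 guarantees. In particular, the uniform value exists if and only if $W_\lambda$ converges. The difference $W^*-W_*$ is constant. It is zero if $H[w]=0$ has no periodic solution with $\psi_2<w<\psi_1$.
\end{theorem}

We first describe the idea. Let $W$ be a limit point, and suppose that $f$ does not depend on $z$. Player 1 can essentially keep $W(X_t)+\int_0^tf\,\md s$ a submartingale until she stops. Discounting then costs her $\lambda\int e^{-\lambda t}W(X_t)\,\md t$, which need not be small. To control this term, take a smooth $q$ slightly below $W$ and introduce the reserve
\begin{equation}\label{res}
R_t=r_0-\int_0^tq(X_s)\,\md s .
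\end{equation}
If $R\ge0$ on $[0,t]$, integration by parts gives $\lambda\int_0^te^{-\lambda s}q(X_s)\,\md s\le\lambda r_0$, pathwise and for every $\lambda$. We therefore make Player 1 stop before the reserve runs out. The main work is to show that this restriction costs little when $r_0$ is large.

For $q\in C^\infty(\T^n)$, the pair $\bX=(X,R)$ is a controlled diffusion on $\T^n\times\R$. Its Hamiltonian
\[
H^q[\Phi]:=H(x,D_x\Phi,D^2_x\Phi)-q(x)\,\partial_r\Phi
\]
is of game type, and it is convex under (H4).

In Subsections 4.1 and 4.2 we argue for Player 1. The statements for Player 2 follow by exchanging the players and replacing $(f,\psi_1,\psi_2)$ with $(-f(x,-z,u,v),-\psi_2,-\psi_1)$. By (H3), this turns $W_\lambda$ into $-W_\lambda$. It also changes which obstacle is paid when $\theta=\tau$, but the proofs are valid under either convention.

\subsection{Feedback controls generated by subsolutions}

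The following lemma realizes a viscosity subsolution along the play, with an error that does not accumulate over time.

\begin{lemma}\label{Lfeed}
Let $q\in C^\infty(\T^n)$ and $\Phi\in\BUC(\T^n\times\R)$. Suppose that $H^q[\Phi]\ge h$ on $\T^n\times\R$, with $h$ bounded and Lipschitz. For $\e>0$ and $r_0\in\R$, Player 1 has a feedback control with the following property. For all $x$ and $v$, there is an adapted c\`adl\`ag process $\Xi$ such that
\[
|\Xi_t-\Phi(\bX_t)|\le\e,\qquad
\md\Xi_t=-\big(f(X_t,\widehat Z_t,u_t,v_t)-h(\bX_t)\big)\md t+\widehat Z_t\,\md B_t+\md A_t
\]
for all $t\ge0$, where $\widehat Z$ is locally square integrable and $A$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $\cG_{s,t}[\xi]$ be the value at time $s$ of the BSDE with driver $f-h$ and terminal value $\xi$ at time $t$. This operator is monotone and commutes with the addition of constants. Linearize $f$ around $z=0$. Under the resulting Girsanov measure, $\bX$ still has bounded coefficients. Since $\Phi\in\BUC$, there is $\Delta>0$ such that, for all controls,
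\begin{equation}\label{short}
|\cG_{s,t}[\Phi(\bX_t)]-\Phi(\bX_s)|\le\e/2\qquad\text{whenever }0\le t-s\le\Delta .
\end{equation}

\emph{Step 1. One block.} For bounded Lipschitz $\varphi$ and $\delta>0$, define
\[
S^u_\delta\varphi(\mathbf x)=\inf_{v}\cG_{0,\delta}[\varphi(\bX_\delta)],\qquad S_\delta\varphi=\sup_{u\in U}S_\delta^u\varphi .
\]
Here $\bX_0=\mathbf x$, the action $u$ is constant, and $v$ ranges over all controls. We use two standard facts of recursive control; see \cite{BL}. The functions $S^u_\delta\varphi$ are bounded and Lipschitz, uniformly in $u$. Also, if $u$ is used on $(t,t+\delta]$, then for every $v$
\begin{equation}\label{markov}
\cG_{t,t+\delta}[\varphi(\bX_{t+\delta})]\ge S^u_\delta\varphi(\bX_t)\qquad\text{a.s.}
\end{equation}

The operator $S_\delta$ is monotone and commutes with constants, so it is nonexpansive. If $\varphi$ is smooth with bounded derivatives, It\^o's formula and linearization around $z=D_x\varphi\,\sigma$ give, uniformly,
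\[
S_\delta\varphi=\varphi+\delta\big(H^q[\varphi]-h\big)+O(\delta^{3/2}).
\]
In particular $\|S_\delta^i\varphi-\varphi\|\le Ci\delta$. The scheme is thus monotone, stable and consistent. By \cite{BS} and Lemma \ref{Lstd}(ii), $S_\delta^{\lfloor t/\delta\rfloor}\varphi$ converges locally uniformly to the solution of $\partial_tw=H^q[w]-h$ with initial datum $\varphi$.

Let $\eta>0$ and let $E\subset\T^n\times\R$ be compact. Choose such a $\varphi$ with $\|\varphi-\Phi\|\le\eta$. The function $\Phi-\eta$ is a stationary subsolution lying below $\varphi$. Hence $S_\delta^k\varphi\ge\Phi-2\eta$ on $E$, if $\delta=\Delta/k$ and $k$ is large. For $0\le i<k$, choose a countably valued Borel map $u_i(\mathbf x)$ that is $\eta/k$-optimal in the supremum defining $S_\delta(S_\delta^{k-1-i}\varphi)(\mathbf x)$. Starting at a time $t$ with $\bX_t\in E$, use the action $u_i(\bX_{t+i\delta})$ on $(t+i\delta,t+(i+1)\delta]$. Backward induction with \eqref{markov} gives, for every $v$,
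\begin{equation}\label{block}
\cG_{t,t+\Delta}[\Phi(\bX_{t+\Delta})]\ge S_\delta^k\varphi(\bX_t)-2\eta\ge\Phi(\bX_t)-4\eta .
\end{equation}

\emph{Step 2. Concatenation.} For $j\ge0$, use Step 1 on $[j\Delta,(j+1)\Delta]$ with $\eta=\eta_j:=2^{-j-4}\e$ and $E=\T^n\times\{|r-r_0|\le j\Delta\|q\|\}$. Put
\[
\Xi_t=\cG_{t,(j+1)\Delta}\big[\Phi(\bX_{(j+1)\Delta})\big]+4\sum_{i\le j}\eta_i,\qquad j\Delta\le t<(j+1)\Delta .
\]
Within each block, $\Xi$ solves the BSDE. By \eqref{block}, its jumps between blocks are nonnegative. Finally, $|\Xi_t-\Phi(\bX_t)|\le\e$ by \eqref{short}.
\end{proof}

A first consequence identifies $W_\lambda$ with the discounted value. We include it because the dissipativity condition of \cite{HW} need not hold for small $\lambda$.

\begin{proposition}\label{Pdisc}
For all $\lambda,\e>0$, Player 1 has a policy with $J_\lambda\ge W_\lambda(x)-4\e$ for all $x,v,\tau$. Player 2 has a policy with $J_\lambda\le W_\lambda(x)+4\e$ for all $x,u,\theta$. Consequently, if Player 1 guarantees $g$, then $g\le W_\lambda+o(1)$ uniformly as $\lambda\to0$, and symmetrically for Player 2. A uniform value is therefore the uniform limit of $W_\lambda$.
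\end{proposition}

\begin{proof}
Take a smooth $\chi$ with $\psi_2<\chi\le\psi_2+\e$. For a large $C$, the function $\Phi=W_\lambda\vee\chi$ satisfies $H[\Phi]\ge-C$ everywhere, and $H[\Phi]\ge\lambda W_\lambda$ on $\{W_\lambda>\chi\}$. Choose a Lipschitz $h\le\lambda W_\lambda$ with $h=-C$ on $\{W_\lambda\le\chi\}$ and $h\ge\lambda(W_\lambda-\e)$ on $\{W_\lambda\ge\psi_2+2\e\}$. Apply Lemma \ref{Lfeed} with $q=0$, and let $\theta$ be the first entrance time of $\{W_\lambda\le\psi_2+2\e\}$.

Before $\theta$, the process $\widehat Y=\Xi-3\e$ satisfies $\lambda\widehat Y\le h(X)$ and $\widehat Y\le\psi_1(X)$. Also $\widehat Y_\theta\le\psi_2(X_\theta)$ if $\theta<\infty$. Lemma \ref{Lcomp} gives $J_\lambda\ge\widehat Y_0\ge W_\lambda(x)-4\e$. The claim for Player 2 is symmetric. The remaining assertions follow by playing policies against each other.
\end{proof}

\subsection{Certificates for uniform guarantees}

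\begin{definition}\label{Dcert}
An \emph{$\e$-certificate} for $g\in C(\T^n)$ consists of $q\in C^\infty(\T^n)$, $\Phi\in\BUC(\T^n\times\R)$ and $r_0>0$ such that
\begin{itemize}
\item[(i)] $\Phi\ge\psi_2$, with equality for $r\le0$;
\item[(ii)] on $\{\Phi>\psi_2\}$ we have $H^q[\Phi]\ge0$ and $\Phi\le\psi_1\wedge(q+\e)$;
\item[(iii)] $\Phi(\cdot,r_0)\ge g-\e$.
\end{itemize}
\end{definition}

The discount rate does not appear in this definition.

\begin{proposition}\label{Pcert}
Given an $\e$-certificate for $g$, Player 1 has a policy such that
\[
J_\lambda(x;u,\theta;v,\tau)\ge g(x)-5\e-\lambda r_0\qquad\text{for all }\lambda>0\text{ and all }x,v,\tau .
\]
In particular, she guarantees $g$ if $g$ has an $\e$-certificate for every $\e>0$.
\end{proposition}

\begin{proof}
Take a smooth $\chi$ with $\psi_2<\chi\le\psi_2+\e$, and put $\Phi'=\Phi\vee\chi$. Then $H^q[\Phi']\ge-C$ everywhere, and $H^q[\Phi']\ge0$ on $\{\Phi>\chi\}$. The sets $\{\Phi\le\chi\}$ and $\{\Phi\ge\psi_2+2\e\}$ are at positive distance. So there is a Lipschitz $h$ with values in $[-C,0]$ that equals $-C$ on the first set and $0$ on the second. Thus $H^q[\Phi']\ge h$. Player 1 uses the feedback control of Lemma \ref{Lfeed} for $\Phi'$, and stops at
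\[
\theta=\inf\{t\ge0:\Phi(\bX_t)\le\psi_2(X_t)+2\e\}.
\]
This policy does not depend on $\lambda$.

By (i), $R\ge0$ on $[0,\theta]$. Hence the process
\[
\widehat Y_t=\Xi_t-\lambda R_t-3\e
\]
satisfies $\widehat Y\le\Phi'(\bX)-2\e$ on $[0,\theta]$. In particular, $\widehat Y_\theta\le\psi_2(X_\theta)$ if $\theta<\infty$. Before $\theta$ we have $\Phi'(\bX)=\Phi(\bX)$ and $h(\bX)=0$, and (ii) gives $\widehat Y\le\psi_1(X)\wedge q(X)$. By \eqref{res}, up to time $\theta$,
\[
\md\widehat Y_t=-\big(f(X_t,\widehat Z_t,u_t,v_t)-\lambda\widehat Y_t\big)\md t+\widehat Z_t\,\md B_t+\md A_t+\lambda\big(q(X_t)-\widehat Y_t\big)\md t .
\]
The last term is nonnegative. Lemma \ref{Lcomp} yields $J_\lambda\ge\widehat Y_0\ge\Phi(x,r_0)-4\e-\lambda r_0$, and (iii) concludes the proof.
\end{proof}

\subsection{The variational inequality with a reserve}

We now construct a candidate certificate. Convexity is not needed for this step.

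\begin{proposition}\label{Pres}
Assume {\rm(H5)}. Let $W$ be a limit point, let $\e>0$, and let $q\in C^\infty(\T^n)$ satisfy
\begin{equation}\label{q}
W-\e\le q\le W-\e/2 .
\end{equation}
Put $\Psi(x,r)=W(x)\wedge(\psi_2(x)+r^+)$. For $\alpha\in(0,1]$, let $\Phi^\alpha$ be the bounded solution of
\begin{equation}\label{ext}
\min\Big\{\max\big\{\alpha(\Phi^\alpha-M)-H^q[\Phi^\alpha],\,\Phi^\alpha-\Psi\big\},\,\Phi^\alpha-\psi_2\Big\}=0\quad\text{in }\T^n\times\R .
\end{equation}
\begin{itemize}
\item[(i)] The functions $\Phi^\alpha$ are nondecreasing in $r$ and have a common modulus of continuity.
\item[(ii)] Along a sequence $\alpha\to0$, they converge locally uniformly to some $\Phi\in\BUC(\T^n\times\R)$. The pair $(q,\Phi)$ satisfies {\rm(i)} and {\rm(ii)} of Definition \ref{Dcert}.
\item[(iii)] As $r\to\infty$, $\Phi(\cdot,r)$ converges uniformly to some $w\in C(\T^n)$. We have $\psi_2\le w\le W$, and $H[w]\le0$ on $\{w<W\}$.
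\end{itemize}
In particular, if $w=W$, then $W$ has an $\e$-certificate.
\end{proposition}

\begin{proof}
(i) The operator $H^q$ is invariant under translations in $r$, and $\Psi$ is nondecreasing and $1$-Lipschitz in $r$. For $s>0$, it follows that $\Phi^\alpha(x,r+s)$ is a supersolution of \eqref{ext} and $\Phi^\alpha(x,r+s)-s$ is a subsolution. By comparison, $\Phi^\alpha$ is nondecreasing and $1$-Lipschitz in $r$.

Fix $r_1$ and put $\phi=\Phi^\alpha(\cdot,r_1)$. Suppose that $\phi-\varphi$ has a strict local maximum at $x_1$, where $\varphi$ is smooth and $\phi(x_1)>\psi_2(x_1)$. For large $k$, the function $\Phi^\alpha(x,r)-\varphi(x)-k(r-r_1)^2$ has local maximum points $(x^k,r^k)$ tending to $(x_1,r_1)$. The Lipschitz bound gives $|2k(r^k-r_1)|\le1$. Passing to the limit in the subsolution inequality, we obtain $H[\varphi](x_1)\ge-2M-\|q\|$. Thus
\[
H[\phi]\ge-2M-\|q\|\ \text{ on }\{\phi>\psi_2\},\qquad H[\phi]\le\|q\|\ \text{ on }\{\phi<\Psi(\cdot,r_1)\},
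\]
the second inequality being proved in the same way. The functions $\Psi(\cdot,r_1)$, $r_1\in\R$, form a relatively compact set. Lemma \ref{Lequi} now gives a modulus of continuity in $x$ that is independent of $\alpha$ and $r_1$.

(ii) Apply the Arzel\`a--Ascoli theorem. By stability, $\Phi$ solves \eqref{ext} with $\alpha=0$. We have $\psi_2\le\Phi\le\Psi\le W\le\psi_1\wedge(q+\e)$, and $\Psi=\psi_2$ for $r\le0$.

(iii) Monotonicity and equicontinuity give the uniform limit $w$. As $s\to\infty$, the translates $\Phi(x,r+s)$ and $\Psi(x,r+s)$ converge locally uniformly to $w(x)$ and $W(x)$. By stability, $H^q[w]\le0$ on $\{w<W\}\times\R$. Since $w$ does not depend on $r$, this is the stated inequality.
\end{proof}

\subsection{Identification of the uniform value with one controller}

We use the following existence theorem for stationary solutions of controlled martingale problems; see \cite{BB} and \cite[Theorem 2.2]{KS}. Let $\mu(\md x,\md a)=\mu_0(\md x)\pi(x,\md a)$ be a closed measure. Then, on some probability space, there is a stationary process $X$ in $\T^n$ with marginal law $\mu_0$ such that
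\begin{equation}\label{mp}
\varphi(X_t)-\int_0^t\!\!\int_\Gamma\cL^a\varphi(X_s)\,\pi(X_s,\md a)\,\md s
\end{equation}
is a martingale for every $\varphi\in C^\infty(\T^n)$. The $\cL^a$ are diffusion operators with bounded coefficients, so $X$ may be taken continuous and It\^o's formula applies to it. This process serves only to estimate $\Phi$. Neither player uses it.

\begin{proof}[Proof of Theorem \ref{T2}]
Write $W=W_0$ and fix $\e>0$.

\emph{Step 1. Player 2 guarantees $W$.} Let $\tau$ be the first entrance time of $\{W\ge\psi_1-\e\}$. By Theorem \ref{T1}, $\|W_\lambda-W\|\le\e/2$ for all small $\lambda$. For such $\lambda$, the compact set $\{W\le\psi_1-\e\}$ lies in $\{W_\lambda<\psi_1\}$. Lemma \ref{Lsmooth} gives a smooth $\varphi$ with $\|\varphi-W_\lambda\|\le\e/2$ and, on that compact set,
\[
H[\varphi]\le\lambda(W_\lambda+\e)\le\lambda(\varphi+2\e).
\]
The process $\widehat Y=\varphi(X)+2\e$ is at least $W(X)+\e$. It therefore dominates $\psi_2(X)$ at all times, and $\psi_1(X_\tau)$ at time $\tau$. It\^o's formula and Lemma \ref{Lcomp} give $J_\lambda\le\widehat Y_0\le W(x)+3\e$ for all $x,u,\theta$.

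\emph{Step 2. A stationary play on the set of largest loss.} Take $q,\Psi,\Phi^\alpha,\Phi,w$ from Proposition \ref{Pres}. By Proposition \ref{Pcert}, it remains to prove that $w=W$. Suppose instead that $m=\max(W-w)>0$. Lemma \ref{Lkey} gives a neutral measure $\mu$ with $S(\mu)\subset K=\{W-w=m\}$. By \eqref{q},
\begin{equation}\label{neg}
\int q\,\md\mu\le\int W\,\md\mu-\e/2<0 .
\end{equation}

For the rest of the proof, $X$ is the stationary process associated with $\mu$, and $(\cF_t)$ is the usual augmentation of its filtration. Almost surely, $X_t\in K$ for all $t$. The process
\[
I_t=\int_0^t\!\!\int_\Gamma\ell(X_s,a)\,\pi(X_s,\md a)\,\md s
\]
is integrable with mean zero, because $\ell$ is bounded above and $\mu$ is neutral. We have $H[w]\le0$ near $K$. Applying \eqref{mp} and \eqref{dual} to the approximations of Lemma \ref{Lsmooth}, we find that $w(X_t)+I_t$ is a supermartingale. Its mean is constant by stationarity, so it is a martingale. Since $W=w+m$ on $K$,
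\begin{equation}\label{mart}
W(X_t)+I_t\quad\text{is a martingale.}
\end{equation}

\emph{Step 3. The loss is bounded by a ruin probability.} Fix $t_0\ge0$, $r\in\R$, $\alpha\in(0,1]$ and $\eta>0$. For $t\ge t_0$, put
\[
R_t=r-\int_{t_0}^tq(X_s)\,\md s,\qquad D_t=\Phi^\alpha(X_t,R_t)-W(X_t)\in[-2M,0].
\]
Let $\varsigma$ be the first time $t\ge t_0$ at which $\Phi^\alpha(X_t,R_t)\ge\Psi(X_t,R_t)-\eta$.

On $\{\Phi^\alpha<\Psi\}$ we have $H^q[\Phi^\alpha]\le\alpha(\Phi^\alpha-M)\le-\alpha$. By uniform continuity, $\{\Phi^\alpha\le\Psi-\eta\}$ is at positive distance from the complement of this set. Lemma \ref{Lsmooth} and It\^o's formula therefore show that $\Phi^\alpha(X_t,R_t)+I_t+\alpha t$, stopped at $\varsigma$, is a supermartingale. Subtracting \eqref{mart}, we see that $D_{t\wedge\varsigma}+\alpha(t\wedge\varsigma)$ is a supermartingale on $[t_0,\infty)$. Since $D$ is bounded,
\[
\E\varsigma<\infty\qquad\text{and}\qquad D_{t_0}\ge\E[D_\varsigma\mid\cF_{t_0}].
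\]
If $R_\varsigma\ge2M$, then $\Psi(X_\varsigma,R_\varsigma)=W(X_\varsigma)$ and $D_\varsigma\ge-\eta$. Hence, almost surely,
\begin{equation}\label{ruin}
W(X_{t_0})-\Phi^\alpha(X_{t_0},r)\le\eta+2M\,\PP\Big(\sup_{t\ge t_0}\int_{t_0}^tq(X_s)\,\md s>r-2M\,\Big|\,\cF_{t_0}\Big).
\end{equation}

\emph{Step 4. Conclusion.} In \eqref{ruin}, let $\eta\to0$, then $\alpha\to0$ along the sequence defining $\Phi$, and then $r\to\infty$ along the integers. The left side tends to $(W-w)(X_{t_0})=m$. The events on the right decrease to
\[
\Omega_\infty=\Big\{\sup_{t\ge0}\int_0^tq(X_s)\,\md s=\infty\Big\},
\]
which does not depend on $t_0$. Thus $\PP(\Omega_\infty\mid\cF_{t_0})\ge m/(2M)$ almost surely, for every $t_0$. Letting $t_0\to\infty$ and using L\'evy's zero--one law, we get $\PP(\Omega_\infty)=1$.

On the other hand, Birkhoff's theorem shows that $\frac1t\int_0^tq(X_s)\,\md s$ converges almost surely. By \eqref{neg}, its limit has negative mean. The limit is therefore negative with positive probability, and $\Omega_\infty$ fails on that event. This contradiction proves that $w=W$.
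\end{proof}

\begin{remark}
Step 3 bounds $\Phi$ only at points visited by the stationary play, which may form a very thin set. The bound suffices because $w$ is continuous, so that the largest loss is attained on a compact set carrying a neutral measure. Continuity of $\Phi$ also lets Lemma \ref{Lfeed} produce ordinary feedback controls, with no relaxation. This is the role of (H5) beyond the equicontinuity of $W_\lambda$.
\end{remark}

\subsection{Games with two controllers}

\begin{proof}[Proof of Theorem \ref{T3}]
The hypotheses are symmetric in the players. By Propositions \ref{Pdisc} and \ref{Pcert}, it suffices to construct certificates for $W$. Note that $H$ is positively homogeneous in $(p,X)$.

Let $0<\e<1$, and choose $s=\lambda_j$ with $\|W_s-W\|\le\e^2$. Choose a smooth $q$ with $W-5\e\le q\le W-4\e$, and put
\[
w=\max\big\{(1-\e)W,\ W_s-2\e^2\big\}-\e M .
\]
Then $W-2\e M\le w\le W\wedge W_s$. We claim that
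\begin{equation}\label{everett}
H[w]\ge sq^+\qquad\text{on }\{w>\psi_2\}.
\end{equation}
On this set $H[(1-\e)W]\ge0$ and $H[W_s]\ge sW_s$. A test function touching $w$ from above touches, up to a constant, a branch that attains the maximum. Where the first branch attains it, $W\le3\e$ and so $q^+=0$. Where the second branch attains it, $W\ge\e$ and so $W_s\ge q^+$. This proves \eqref{everett}.

Now define
\[
\Phi(x,r)=\psi_2(x)\vee\Big(w(x)-s\log\big(1+e^{2M/s-r}\big)\Big).
\]
We have $\Phi=\psi_2$ for $r\le0$. On $\{\Phi>\psi_2\}$ we have $0<\partial_r\Phi<s$, so $H^q[\Phi]\ge0$ by \eqref{everett}. On the same set, $\Phi\le W\le\psi_1\wedge(q+5\e)$. Finally, $\Phi(\cdot,r_0)\ge w-\e$ for large $r_0$. We have obtained a $(2M+5)\e$-certificate for $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Condition (H5) holds by Proposition \ref{PH5}. There is a uniformly elliptic operator $\mathcal P[\varphi]=\mathcal M^+(D^2\varphi)+C|D\varphi|$, with $\mathcal M^+$ a Pucci maximal operator, such that $H[\varphi'+\varphi]-H[\varphi']\le\mathcal P[\varphi]$ for smooth functions. Apply Lemma \ref{Lstd}(iii) after subtracting a test function. This shows that, for continuous functions on any open set,
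\begin{equation}\label{pucci}
H[w]\ge k,\quad H[w']\le k'\qquad\Longrightarrow\qquad\mathcal P[w-w']\ge k-k' .
\end{equation}
We shall use the strong maximum principle and the Harnack inequality for such inequalities \cite{Tr}.

\emph{Step 1. Limit points.} Let $W$ be a limit point. Let $w\ge\psi_2$ be continuous, with $H[w]\le0$ on $\{w<W\}$ and $m=\max(W-w)>0$. By \eqref{pucci}, $\mathcal P[W-w]\ge0$ on $\{w<W\}$. The strong maximum principle shows that $\{W-w=m\}$ is open, so it is all of $\T^n$. Hence
\begin{equation}\label{smp}
W-w\equiv m,\qquad W\ge\psi_2+m,\qquad H[W]=0\ \text{ on }\T^n .
\end{equation}
In particular, any two limit points differ by a constant. The set of limit points is compact, so $W_*$ and $W^*$ are its least and greatest elements. Moreover, $W_\lambda\ge W_*-o(1)$ uniformly. If $W_*\ne W^*$, their average solves $H[w]=0$ and lies strictly between the obstacles.

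By symmetry and Propositions \ref{Pdisc} and \ref{Pcert}, it remains to find an $\e$-certificate for $W:=W_*$. Take $q$ and $w$ from Proposition \ref{Pres}. If $w=W$, we are done. Otherwise \eqref{smp} holds, and we construct a certificate directly.

\emph{Step 2. Correctors.} There is $\lambda_1>0$ such that $W_\lambda>\psi_2$ and $W_\lambda\ge q+\e/4$ for $\lambda\le\lambda_1$. Thus $H[W_\lambda]\ge\lambda(q+\e/4)$ on $\T^n$. For $\beta>0$, let $w_\lambda$ solve
\[
\beta(w_\lambda-W)+\lambda q=H[w_\lambda]\qquad\text{on }\T^n .
\]
Comparison gives $\beta\|w_\lambda-W\|\le\lambda\|q\|$. By \eqref{pucci}, $\mathcal P[\pm(w_\lambda-W)]\ge-2\lambda\|q\|$. Apply the Harnack inequality to $w_\lambda-W-\min(w_\lambda-W)$. It bounds the oscillation of $w_\lambda-W$ by $C_0\lambda$, with $C_0>0$ independent of $\beta$ and $\lambda$.

At a maximum point of $W_\lambda-w_\lambda$, Lemma \ref{Lstd}(iii) gives $\beta(w_\lambda-W)\ge\lambda\e/4$. Fix $\beta=\e/(8C_0)$. Then $\beta(w_\lambda-W)\ge\lambda\e/8$ everywhere. With $C_1=\|q\|/\beta$, we obtain
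\begin{equation}\label{corr}
H[w_\lambda]\ge\lambda(q+\e/8),\qquad W\le w_\lambda\le W+C_1\lambda\qquad(0<\lambda\le\lambda_1).
\end{equation}

\emph{Step 3. Gluing.} Choose successively $\eta\in(0,\frac14]$, $\Lambda\ge2$ and $\kappa>0$ such that
\[
8\eta\|q\|\le\frac\e8,\qquad\frac{\eta(\Lambda-1)^2}{\Lambda}>2C_1+1,\qquad\kappa\Lambda\le\eta,\qquad\frac1\kappa\ge2C_1+\frac{4M}{\lambda_1}.
\]
Let $s(r)=\frac12\lambda_1e^{-\kappa r}$. For $r\ge0$ and $j\in\mathbb Z$ with $|r-j|\le\Lambda$, we have $e^{-\eta}\le s(j)/s(r)\le e^\eta\le2$. We may therefore define
\[
\Phi_j(x,r)=w_{s(j)}(x)-s(r)\Big(\frac1\kappa+\frac{\eta(r-j)^2}{\Lambda}\Big),\qquad
\widetilde\Phi(x,r)=\max_{j:\,|r-j|\le\Lambda}\Phi_j(x,r).
\]
Differentiation gives $|\partial_r\Phi_j-s(r)|\le3\eta s(r)$, and hence $|\partial_r\Phi_j-s(j)|\le8\eta s(j)$. By \eqref{corr}, $H^q[\Phi_j]\ge0$.

For an integer $j$ nearest to $r$, we have $\Phi_j\ge W-s(r)(1/\kappa+1)$. By the choice of $\Lambda$, every $\Phi_j$ with $|r-j|\ge\Lambda-1$ is strictly below this bound. So these indices never attain the maximum. It follows that $\widetilde\Phi$ is continuous and that $H^q[\widetilde\Phi]\ge0$ for $r>0$. Moreover,
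\[
W-s(r)(1/\kappa+1)\le\widetilde\Phi(\cdot,r)\le W-2Me^{-\kappa r}.
\]
In particular, $\widetilde\Phi(\cdot,0)<\psi_2$. Let $\Phi=\psi_2\vee\widetilde\Phi$ for $r\ge0$, and $\Phi=\psi_2$ for $r\le0$. Then $\Phi\in\BUC$, $\Phi\le W\le\psi_1\wedge(q+\e)$, and $\Phi(\cdot,r)\to W$ uniformly as $r\to\infty$. This is an $\e$-certificate for $W$.
\end{proof}

The last example shows that $W_*<W^*$ can occur. It also shows that convexity cannot simply be dropped from Theorems \ref{T1} and \ref{T2}, nor homogeneity from Theorem \ref{T3}. As in the first order example of \cite{Z}, the cause is an oscillation of the data at small scales.

\begin{example}\label{Ex}
Let $n=d=1$, let $U$ and $V$ be singletons, and take $b=0$, $\sigma=1$ and $\psi_1=-\psi_2=3$. Put $g(x)=\cos2\pi x$ and
\[
k(z)=|z|\sin\log\log(e+1/|z|),\quad k(0)=0,\qquad f(x,z)=\tfrac12g''(x)+k\big(z+g'(x)\big).
\]
The function $k$ is Lipschitz, and $|k(z)|\le|z|$. The constants $\mp1$ are lower and upper solutions of
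\[
\lambda(\phi_\lambda-g)=\tfrac12\phi_\lambda''+k(\phi_\lambda'),
\]
so this equation has a periodic $C^2$ solution with $|\phi_\lambda|\le1$. By uniqueness, $W_\lambda=\phi_\lambda-g$. We have $|\phi_\lambda''|\le2|\phi_\lambda'|+4\lambda$, and $\phi_\lambda'$ vanishes somewhere. By Gronwall's inequality, $\chi_\lambda=(\phi_\lambda-\phi_\lambda(0))/\lambda$ is bounded in $C^2$.

Fix a sign, and let $\lambda\to0$ through values with $k(\lambda)=\pm\lambda$. Then $k(\lambda p)/\lambda\to\pm|p|$ locally uniformly. Along a subsequence, $\phi_\lambda$ tends to a constant $c_\pm$ and $\chi_\lambda\to\chi$ in $C^1$, with $c_\pm-g=\frac12\chi''\pm|\chi'|$. Since $g$ is not constant, neither is $\chi$. Integration gives $c_\pm=\pm\int_\T|\chi'|$. Hence $c_-<0<c_+$, and $W_\lambda$ converges at no point.
\end{example}

\section{Conclusions}

For periodic games with one controller, two stoppers and a convex driver, equicontinuous discounted values select a single solution of the undiscounted bilateral inequality. Under the compactness condition (H5), both players can secure this solution to any accuracy without knowing the discount rate, provided the rate is small. One scalar reserve gives the controller enough memory.

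With two controllers and the Isaacs condition, the same certificates yield the uniform value for positively homogeneous drivers whenever a limit point exists. For uniformly elliptic games, they give the exact uniform guarantees of both players.

We do not know whether equicontinuity of $W_\lambda$ can replace (H5) in Theorem \ref{T2}. We have not treated drivers that depend on the backward state, noncompact state spaces, or degenerate games with two controllers and a running reward. For the last of these, Proposition \ref{Pcert} still reduces a uniform guarantee to the construction of subsolutions in one more variable.

\end{document}
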